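# On counting heavy-tailed principal components below the eigenvalue threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual lengths have been proposed as an alternative to sample eigenvalues for choosing the number of principal components. We ask how many components the residuals reveal that the eigenvalues do not. The model has $n$ observations in dimension $d\ge n$ and a fixed number of components with independent scores. In white normal noise, eigenvalues carry asymptotically no information on a component of variance $o\{(d/n)^{1/2}\}$. If its scores have a regularly varying tail of index $\nu\in(2,4)$, we show that the critical variance is instead of the smaller order $d^{1/2}n^{-2/\nu+o(1)}$. At this scale we find the best limiting distribution available to estimators that do not overestimate. It is that of a sum of independent Bernoulli variables determined by Poisson processes, and a scan of the residual Gram matrix approaches it. A second estimator costs $O(n^2d)$ operations, allows sub-Gaussian noise with unknown bounded covariance, and attains the critical order up to an arbitrarily slowly growing factor.

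## 1. Introduction

The number of components in a data matrix is usually read from its singular values. Let $\mathcal X=[X_1,\ldots,X_n]^T$ be $n\times d$, with $d\ge n$, and suppose that
$$
X_j=\sum_{i=1}^m\lambda_i^{1/2}u_iz_{ij}+\epsilon_j\qquad(j=1,\ldots,n).\tag{1}
$$
Here the directions $u_i$ are orthonormal, the scores $z_{ij}$ are standardized, and $\epsilon_j$ is noise. In white noise a component produces an outlying eigenvalue once $\lambda_i$ exceeds $(d/n)^{1/2}$ (Baik et al., 2005; Paul, 2007). Well below this size, no function of the eigenvalues detects it (Onatski et al., 2013; Montanari et al., 2015). Estimators such as those of Kritchman & Nadler (2008) and Passemier & Yao (2014) inherit this limit.

Jung et al. (2018) estimated $m$ from the skewness of the squared residual lengths
$$
R_j(k)=d^{-1}\Big\|X_j-\sum_{i=1}^k\hat u_i\hat u_i^TX_j\Big\|^2,\tag{2}
$$
where $\hat u_i$ is the $i$th sample direction. Their theory concerns pervasive components, with $\lambda_i\asymp d$, which the eigenvalues also find. Residuals, however, record which observations are responsible for the remaining variation, and eigenvalues discard this information. How many more components does it allow us to count?

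We answer this question for scores with finite variance and tail index between 2 and 4, assuming no sparsity of the directions.

- Theorem 1 treats white normal noise, with a fixed number of pervasive components and a fixed number of critical size. The latter lie below the eigenvalue threshold by a power of $n$. The theorem gives the exact limit on what an estimator can count without overestimating.
- Theorem 2 gives a fast estimator for unknown sub-Gaussian noise. It handles light-tailed and heavy-tailed components of different sizes together.
- Theorem 3 gives the limiting law of the skewness statistic for one heavy-tailed component in white normal noise, when $d/n\to\infty$. The skewness test is more sensitive than the eigenvalues for tail index below 3, and less sensitive above 3.

For light-tailed scores or non-normal noise, the eigenvalue threshold can sometimes be improved by a constant factor (Perry et al., 2018). The recent optimal tests of Choo et al. (2026) also operate at that scale, under a delocalization assumption that excludes our scores. Work on heavy-tailed factor models has aimed to protect the estimate from extreme observations (Hu et al., 2025; Cen et al., 2026), whereas we use those observations as evidence.

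The closest ideas come from sparse principal component analysis, applied to $\mathcal X^T$. Selecting long observations is the diagonal thresholding of Johnstone & Lu (2009). Submatrix scans give optimal rates over classes of sparse vectors (Berthet & Rigollet, 2013; Cai et al., 2015). Xu et al. (2025) obtained sufficient conditions for recovering a sparse vector in terms of partial sums of its ordered squared entries. They observed a change of behaviour at the decay exponent that corresponds to tail index 4. Our score vectors are not sparse, since any $o(n)$ of their entries carry a vanishing share of the sum of squares. To our knowledge, the exact counting limit and an estimator combining the two scales have not been obtained before.

All proofs are in the Supplementary material at the end of the paper.

## 2. Estimators based on residuals

### 2.1. Motivation

An informal calculation explains the scales. Take $m=1$ and standard normal noise. The Gram matrix $\mathcal X\mathcal X^T$ is roughly $dI_n+\lambda_1z_1z_1^T$ plus a noise matrix, where $z_i=(z_{i1},\ldots,z_{in})^T$. The noise matrix has norm of order $(dn)^{1/2}$, and the eigenvalues compare this with $n\lambda_1$. Its largest diagonal entry is only about
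$$
\kappa=2(d\log n)^{1/2},
$$
and the longest observation compares this with $\lambda_1\max_jz_{1j}^2$. For tail index $\nu$ the maximum is of order $n^{2/\nu+o(1)}$, so the second comparison is the more favourable when $\nu<4$.

Several moderately long observations may also be significant together, because they point along a common direction. Searching over all sets of $s$ observations raises the noise level to $\kappa s^{1/2}$, while the signal becomes $\lambda_1$ times the sum of the $s$ largest squared scores.

### 2.2. Estimators

Write $\ell_i(A)$ for the $i$th largest eigenvalue of $A$, and $A_{SS}$ for a principal submatrix. The operator, Frobenius and largest-entry norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$.

The first estimator is designed for standard normal noise. Let $\hat k$ be the number of eigenvalues of $\mathcal X\mathcal X^T$ above $d\log n$, and let $\hat P$ project onto their eigenvectors. Put
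$$
B=\kappa^{-1}(I-\hat P)(\mathcal X\mathcal X^T-dI)(I-\hat P).\tag{3}
$$
The diagonal entries are $B_{jj}=d\{R_j(\hat k)-1+\hat P_{jj}\}/\kappa$. They are the residual lengths (2), centred and corrected for leverage.

Fix an integer $K\ge1$ and a number $\eta>0$. Let $\hat S$ maximize
$$
J(S)=\|B_{SS}\|_F^2-(1+\eta)|S|
$$
over sets of at most $K$ observations, with $J(\emptyset)=0$. The *scan estimator* is
$$
\hat m_S=\hat k+\#\{i:\ell_i(B_{\hat S\hat S})>1/2\}.
$$

The second estimator is sequential and does not use the noise covariance. Estimate the noise level by $\hat\tau^2=(n-k_n)^{-1}\sum_jR_j(k_n)$, where $k_n=\lceil n^{1/2}\rceil$. Let $\mathcal X_1$ contain the first $n_1=\lfloor n/2\rfloor$ rows of $\mathcal X$, and let $V=(v_1,\ldots,v_{n_1})$ contain the ordered eigenvectors of $\mathcal X_1\mathcal X_1^T$. Set
$$
D=\begin{pmatrix}n^{-1/4}V&0\\0&(\log n)^{-1/4}I_{n-n_1}\end{pmatrix},\qquad H^{(0)}=D^T(\mathcal X\mathcal X^T-d\hat\tau^2I)D.
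$$
Choose $\omega_n\to\infty$ and put $t=\omega_n\hat\tau^2d^{1/2}$. At step $k=0,1,\ldots$, let $j$ index the largest diagonal entry of $H^{(k)}$. If $H^{(k)}_{jj}\le t$, stop and define the *pivot estimator* $\hat m_P=k$. Otherwise continue with
$$
H^{(k+1)}=H^{(k)}-H^{(k)}_{\cdot j}H^{(k)}_{j\cdot}/H^{(k)}_{jj}.\tag{4}
$$

Each step removes either a principal component of the first half of the sample or one observation of the second half, whichever has the larger standardized residual length. The total cost is $O(n^2d)$.

### 2.3. Example

Let $d=n^2$, with standard normal noise and three components. The first two have normal scores and variances $n^2$ and $n^{0.6}$. The third has standardized $t_3$ scores and variance $n^{0.4}$, below the eigenvalue threshold $n^{0.5}$.

Consider any function of the eigenvalues that consistently returns 2 when the third component is absent. By Proposition 1, it still returns 2, with probability tending to one, when that component is present. By Theorem 2, $\hat m_P$ with $\omega_n=\log n$ consistently returns 3.

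## 3. Asymptotic distributions and optimality

### 3.1. Models

Throughout, $n\to\infty$ with $d\ge n$ and $m$ fixed. The variances $\lambda_i>0$ may depend on $n$.

**Condition 1.** The scores are mutually independent and independent of the noise. The law $F_i$ of $z_{ij}$ has mean zero and variance one, and depends on neither $j$ nor $n$.

**Condition 2.** The noise is $\epsilon_j=\Omega\xi_j$, where the $d\times d$ matrix $\Omega$ satisfies $\|\Omega\|=O(1)$ and $\|\Omega\|_F^2/d\to\tau^2\in(0,\infty)$. All entries of $\xi_1,\ldots,\xi_n$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

Exact constants and lower bounds are obtained in the following special case.

**Condition 3.** The $\epsilon_j$ are independent $N(0,I_d)$. The frame $U=(u_1,\ldots,u_m)$ is uniformly distributed, independently of the scores and noise.

With white normal noise, the law of the Gram matrix does not depend on $U$. Results for our estimators therefore hold for every fixed frame. The uniform distribution serves only to exclude competitors that know the directions.

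We say that $F_i$ has *tail index* $\nu_i$ if $\mathrm{pr}(|z_{i1}|>x)$ is regularly varying with exponent $-\nu_i$. In that case
$$
a_i=\inf\{x:\mathrm{pr}(|z_{i1}|>x)\le1/n\}=n^{1/\nu_i+o(1)}.
$$

**Condition 4.** For some $0\le k\le m$, the first $k$ variances are $\lambda_i=\sigma_i^2d$ with fixed $\sigma_i>0$. For each $i>k$, the law $F_i$ has tail index $\nu_i\in(2,4)$ and $\lambda_ia_i^2/\kappa\to c_i\in[0,\infty)$.

We call the last $m-k$ components *weak*. They satisfy $\lambda_i=o\{(d/n)^{1/2}\}$.

### 3.2. The case of white normal noise

We first record the known limitation of eigenvalues, in a form that allows arbitrary other components.

**Proposition 1.** *Assume Conditions 1 and 3. If $\lambda_i=o\{(d/n)^{1/2}\}$, then deleting component $i$ from (1) changes the joint law of the sample eigenvalues by $o(1)$ in total variation.*

Now assume Condition 4. For $I\subseteq\{k+1,\ldots,m\}$, let $\mathrm{pr}_I$ be the law of the data when only the pervasive components and those in $I$ are retained. An estimator $\tilde m$ is *conservative* if
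$$
\mathrm{pr}_I(\tilde m>k+|I|)\to0\quad\text{for every }I.
$$
Such an estimator may use the values of all the $\lambda_i$ and $F_i$. Some restriction of this kind is necessary, since a constant estimator could be correct by chance.

For each $i>k$, let $\Gamma_{i1}<\Gamma_{i2}<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, independently over $i$. Define
$$
M_i=\sup_{s\ge1}\ s^{-1/2}\sum_{j=1}^s\Gamma_{ij}^{-2/\nu_i},\qquad m^*=k+\sum_{i=k+1}^m1(c_iM_i>1).\tag{5}
$$
Since $\Gamma_{ij}/j\to1$ and $\nu_i<4$, the terms in the supremum tend to zero almost surely. The supremum is thus finite and attained. Each term has a continuous distribution, so $M_i$ has no atoms.

**Theorem 1.** *Assume Conditions 1, 3 and 4, and let $q$ be an integer.*

*(i) (Attainment) The estimator $\hat m_S$ is conservative for every fixed $K$ and $\eta$, and*
$$
\lim_{\eta\to0}\ \limsup_{K\to\infty}\ \limsup_{n\to\infty}\ |\mathrm{pr}(\hat m_S=q)-\mathrm{pr}(m^*=q)|=0.
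$$

*(ii) (Optimality) Every conservative estimator satisfies*
$$
\limsup_{n\to\infty}\mathrm{pr}(\tilde m\ge q)\le\mathrm{pr}(m^*\ge q).
$$

*(iii) (Eigenvalues) Every conservative estimator that is a function of the sample eigenvalues satisfies $\mathrm{pr}(\tilde m\le k)\to1$.*

Among conservative estimators, the supremum of the limiting probability of a correct count is therefore
$$
\prod_{i>k}\mathrm{pr}(c_iM_i>1).
$$
Each factor increases continuously from 0 to 1 with $c_i$. There is no critical constant at which the probability jumps, because the visibility of a component depends on its few largest scores.

The term $s=1$ in (5) corresponds to the longest residual and gives probability $1-\exp(-c_i^{\nu_i/2})$. For $c_i>0$ the full probability is strictly larger, since the term $s=2$ can exceed $1/c_i$ when the first term does not.

**Corollary 1.** *Under the conditions of Theorem 1 with $m=k+1$, the smallest sum of the two error probabilities in testing for the weak component converges to $\mathrm{pr}(c_mM_m\le1)$.*

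### 3.3. The case of unknown noise covariance

Define
$$
r_i=\max\Big\{n^{1/2},\ (\log n)^{-1/2}\max_{j>n_1}z_{ij}^2\Big\}.
$$
If $F_i$ has a finite fourth moment, then $r_i=n^{1/2}$ with probability tending to one. If it has tail index in $(2,4)$, then $r_i$ is of exact order $a_i^2(\log n)^{-1/2}$ in probability.

**Theorem 2.** *(i) Assume Conditions 1 and 2. Let $m_0$ be the number of components for which*
$$
\lambda_ir_i/(\omega_nd^{1/2})\to\infty\tag{6}
$$
*in probability. Then $\mathrm{pr}(m_0\le\hat m_P\le m)\to1$.*

*(ii) Assume Conditions 1 and 3. Suppose that $F_i$ has a finite fourth moment or a tail index in $(2,4)$, and that $\lambda_ir_i/d^{1/2}\to0$ in probability. Then deleting component $i$ changes the law of $\mathcal X$ by $o(1)$ in total variation.*

Part (i) requires no gaps between the $\lambda_i$, no upper bound on them, and no knowledge of the score distributions. In particular, $\hat m_P$ is consistent when (6) holds for every $i$. For the two classes of distributions in part (ii), that requirement is optimal up to the factor $\omega_n$, which may grow arbitrarily slowly.

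## 4. The skewness test and the eigenvalues

We finish by locating the skewness test on these scales. Let $b_1$ be the sample skewness coefficient of $R_1(0),\ldots,R_n(0)$. The moment test of $m=0$ used by Jung et al. (2018) rejects for large $b_1$. We consider its asymptotic form, which compares $(n/6)^{1/2}b_1$ with a standard normal quantile.

**Theorem 3.** *Assume Conditions 1 and 3 with $m=1$ and $d/n\to\infty$, and let $F_1$ have tail index $\nu\in(2,4)$. If*
$$
\lambda_1a_1^2/\{(2d)^{1/2}n^{1/6}\}\to c\in[0,\infty),
$$
*then*
$$
(n/6)^{1/2}b_1\longrightarrow\zeta+6^{-1/2}c^3\sum_{j=1}^\infty\Gamma_j^{-6/\nu}
$$
*in distribution. Here the $\Gamma_j$ are the points of a unit-rate Poisson process, and $\zeta$ is an independent standard normal variable.*

The limiting power equals the level at $c=0$ and tends to one as $c\to\infty$. The test thus operates at the scale $d^{1/2}n^{1/6-2/\nu+o(1)}$. For $\nu<3$ it can have power arbitrarily near one where, by Proposition 1, all eigenvalue tests are powerless. For $3<\nu<4$ it is powerless against some components with $\lambda_1\gg(d/n)^{1/2}$, which the largest eigenvalue detects. Throughout $2<\nu<4$, its scale exceeds the optimal one by a factor of order $n^{1/6}(\log n)^{-1/2}$.

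These comparisons are asymptotic, and we report no numerical study. The gain can appear slowly. For standardized $t_3$ scores, $\kappa/a_i^2$ falls below $(d/n)^{1/2}$ only at about $n=10^7$. Heavy-tailed noise, and noise levels that vary between observations, are not covered.

## Supplementary material

### S1. Standard results and the noise matrix

We use the following published results.

(a) *Hanson–Wright inequality* (Rudelson & Vershynin, 2013). If $\xi$ has independent standardized sub-Gaussian entries, then $|\xi^TA\xi-\mathrm{tr}A|\le C(\|A\|_Fx^{1/2}+\|A\|x)$ with probability at least $1-2e^{-x}$.

(b) *Negative association* (Joag-Dev & Proschan, 1983). If $(Y_j)$ is a uniform random permutation of fixed numbers, then $E\prod_jf_j(Y_j)\le\prod_jEf_j(Y_j)$ for nonnegative functions that are all nondecreasing or all nonincreasing.

(c) *Uniform order statistics* (Daniels, 1945). For a uniform sample of size $n$ on $(0,1)$, the increasing order statistics satisfy $\upsilon_{(j)}\ge\delta j/n$ for all $j$ with probability $1-\delta$.

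(d) *Extreme scores* (LePage et al., 1981). If $F_i$ has tail index $\nu_i$, any fixed number of the largest $|z_{ij}|/a_i$ converge jointly in distribution to the corresponding $\Gamma_{ij}^{-1/\nu_i}$. For $p>\nu_i$, the sum $\sum_j|z_{ij}/a_i|^p$ converges in distribution to $\sum_j\Gamma_{ij}^{-p/\nu_i}$.

(e) *Potter's bound* (Bingham et al., 1987, Theorem 1.5.6). If $f$ is regularly varying with exponent greater than $\gamma$, then $f(y')\le2f(y)(y'/y)^\gamma$ for all sufficiently large $y'\le y$.

Let $\mathcal E$ have rows $\epsilon_j^T$. Put $W=\mathcal XU$, $\Phi=\Omega^T(I-UU^T)\Omega$ and $\mu=\mathrm{tr}\,\Phi$. Then
$$
\mathcal X\mathcal X^T=WW^T+\mu I+N,\qquad N=\mathcal E(I-UU^T)\mathcal E^T-\mu I.\tag{7}
$$
For a fixed unit vector $v$, apply (a) to $\sum_jv_j\xi_j$ and $\Phi$. Polarization gives, for fixed unit vectors $v$ and $v'$,
$$
\mathrm{pr}\big[|v^TNv'|>C\{(dx)^{1/2}+x\}\big]\le4e^{-x}.\tag{8}
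$$
Using a $1/4$-net of the sphere, a union bound over entries, and independence of the diagonal entries, respectively, we obtain
$$
\|N\|=O_p\{(dn)^{1/2}\},\qquad\|N\|_{\max}=O_p(\kappa),\qquad\mathrm{tr}\,N=O_p\{(dn)^{1/2}\}.\tag{9}
$$
Under Condition 3, $\mu=d-m$, and $N$ is a centred Wishart matrix independent of the scores and of $W$.

### S2. Proof of Theorem 1(i)

Put $\Theta=\kappa^{-1}\sum_{i>k}\lambda_iz_iz_i^T$.

**Lemma 1.** *Under Conditions 1, 3 and 4, $\mathrm{pr}(\hat k=k)\to1$ and $\|B-\Theta-N/\kappa\|_{\max}=o_p(1)$.*

*Proof.* Split $W=(W_1,W_2)$ into its pervasive and weak columns. Then
$$
\mathcal X\mathcal X^T-dI=W_1W_1^T+A,\qquad A=W_2W_2^T+N-mI.
$$
We have $\|A\|=O_p\{(dn)^{1/2}\}$, and $W_1^TW_1/(dn)\to\mathrm{diag}(\sigma_i^2)$ in probability. Weyl's inequality gives the first claim.

Let $G$ be an orthonormal basis for the columns of $W_1$, and let $P=GG^T$. The Davis–Kahan theorem gives $\|\hat P-P\|=O_p\{(dn)^{-1/2}\}$. Since $(I-P)W_1=0$,
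$$
\|\kappa B-(I-P)A(I-P)\|=O_p(1).
$$

The scores have finite variance, so $\max_jP_{jj}=o_p(1)$. The matrix $G$ is independent of $(W_2,N)$. The entries of $G^TW_2$ have second moments $1+\lambda_i=O(d^{1/2})$, and $\|W_2\|_{\max}=O_p(\kappa^{1/2})$. With (8), these facts give $\|G^TA\|_{\max}+\|G^TAG\|=O_p(\kappa)$. Hence
$$
\|PA\|_{\max}+\|PAP\|_{\max}=o_p(\kappa).
$$
Finally, $\|\mathcal EU\|_{\max}=O_p\{(\log n)^{1/2}\}=o_p(\kappa^{1/2})$, so $\|W_2W_2^T-\kappa\Theta\|_{\max}=o_p(\kappa)$. ∎

*Step 1: noise in small submatrices.* Fix $S$ with $|S|\le K$, and a symmetric matrix $A$ with $\|A\|_F=1$. The variable $\mathrm{tr}(AN_{SS})$ is a combination of independent centred $\chi^2_{d-m}$ variables whose squared coefficients sum to one. Its log moment generating function at $0<h<1/2$ is at most $dh^2/(1-2h)$.

For fixed $y>0$, take $h=(y\log n/d)^{1/2}$ in the Chernoff bound. Applying this to finite nets of such matrices $A$, of arbitrarily small mesh, gives
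$$
\mathrm{pr}(\|N_{SS}\|_F^2>y\kappa^2)\le n^{-y+o(1)}.\tag{10}
$$

Fix $L\ge K$. For $i>k$, let $T_i$ index the $L$ largest $|z_{ij}|$, with ties broken at random, and put $T=\bigcup_iT_i$. The $T_i$ are independent of $N$ and are disjoint with probability tending to one. There are $O(n^s)$ sets with $|S|\le K$ and $|S\setminus T|=s$. Thus (10) gives, uniformly over $|S|\le K$,
$$
\|N_{SS}\|_F^2/\kappa^2\le|S\setminus T|+o_p(1).\tag{11}
$$
Also $\|N_{TT}\|=o_p(\kappa)$.

*Step 2: the selected set lies in $T$.* Write $y_{ij}=\lambda_iz_{ij}^2/\kappa$, with decreasing order statistics $y_{i(j)}$. If $j\in T_i$, then $y_{i'j}=o_p(1)$ for every other weak component $i'$, by independence. Consequently $\Theta_{TT}$ is within $o_p(1)$ of a block-diagonal matrix with the rank-one blocks $\kappa^{-1}\lambda_i(z_iz_i^T)_{T_iT_i}$.

Entries of $\Theta$ outside $T\times T$ are bounded in absolute value by $\sum_i\{y_{i(1)}y_{i(L+1)}\}^{1/2}$. By (d), this tends to zero in probability as $n\to\infty$ and then $L\to\infty$. For the rest of this proof, error terms and events of high probability refer to that iterated limit. The estimator itself does not depend on $L$.

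Define
$$
J_0(S)=\sum_{i>k}\Big\{\Big(\sum_{j\in S\cap T_i}y_{ij}\Big)^2-(1+\eta)|S\cap T_i|\Big\}.
$$
Expand $\|B_{SS}\|_F^2$ using Lemma 1. The cross term between the block-diagonal signal and the noise involves only $N_{TT}$, and is negligible. By (11), uniformly over $|S|\le K$,
$$
J(S)\le J_0(S)-\eta|S\setminus T|+o_p(1),\qquad J(S\cap T)=J_0(S)+o_p(1).
$$
Hence, with high probability, $\hat S\subseteq T$ and $\hat S$ maximizes $J_0$ over $|S|\le K$ to within $o_p(1)$.

*Step 3: counting the blocks.* Suppose that $\hat S$ meets $T_i$. Comparison with $\hat S\setminus T_i$ shows that, with high probability,
$$
\sum_{j\in\hat S\cap T_i}y_{ij}>|\hat S\cap T_i|^{1/2}\ge1.\tag{12}
$$
The left side is the nonzero eigenvalue of the corresponding signal block. Therefore $\hat m_S-k$ equals the number of sets $T_i$ met by $\hat S$. In particular, $\mathrm{pr}(\hat m_S\le m)\to1$. The same argument applies under each $\mathrm{pr}_I$, so $\hat m_S$ is conservative.

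For the limit law we may assume $m>k$. Put
$$
Y_{is}=s^{-1/2}\sum_{j\le s}y_{i(j)},\qquad Y_i=\max_{s\le K}Y_{is},\qquad K_0=\lfloor K/(m-k)\rfloor.
$$
By (12), $\hat S$ meets $T_i$ only if $Y_i>1$.

Consider the event that $Y_{is}\le1$ for all $i$ and all $K_0<s\le K$. Its probability tends to one as $n\to\infty$ and then $K\to\infty$, by (d) and the decay of the terms in (5). On this event, (12) gives $|\hat S\cap T_i|\le K_0$ for all $i$.

Suppose in addition that $Y_i>1+\eta$ but $\hat S$ misses $T_i$. Then $Y_{is}>1+\eta$ for some $s\le K_0$. Adding the $s$ leading indices of $T_i$ keeps the size at most $K$ and increases $J_0$ by at least $\eta$, a contradiction. Thus, with probability tending to one in these limits,
$$
\sum_{i>k}1(Y_i>1+\eta)\le\hat m_S-k\le\sum_{i>k}1(Y_i>1).
$$
The $Y_i$ are independent and converge in distribution to $c_iM_i$ as $n\to\infty$ and then $K\to\infty$. Since $\mathrm{pr}(c_iM_i=1)=0$, letting $\eta\to0$ completes the proof. ∎

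### S3. Undetectable score vectors

For $1\le s\le n$, put $\Lambda_s=\log(en/s)$ and $\phi_s=(s\Lambda_s)^{1/2}$, and let $\phi_0=0$. The sequence $\phi_s$ is increasing. For $x\in\mathbb R^n$, with mean $\bar x$ and ordered squares $x_{(1)}^2\ge\cdots\ge x_{(n)}^2$, define
$$
\Psi(x)=\max_{1\le s\le n}\phi_s^{-1}\sum_{j\le s}x_{(j)}^2.
$$
Write $\|Z\|_{\psi_2}=\inf\{h>0:E\exp(Z^2/h^2)\le2\}$.

**Lemma 2.** *Let $\pi$ be a uniform permutation and $Z=\sum_jx_jx'_{\pi(j)}$. Then $EZ=n\bar x\bar x'$ and, for an absolute constant $C$,*
$$
\|Z-EZ\|_{\psi_2}\le C\{\Psi(x)\Psi(x')\}^{1/2}.
$$

*Proof.* The formula for the mean is immediate. Splitting into positive and negative parts, reordering and rescaling, we may assume that both vectors are nonnegative and nonincreasing, with $\Psi(x)=\Psi(x')=1$. Then $x_j^2\le\phi_j/j$, and likewise for $x'$.

Fix $h>0$, and let $s$ be the largest index with $\phi_s\le h$. By the Cauchy–Schwarz inequality, the terms with $j\le s$ or $\pi(j)\le s$ have a sum in $[0,2h]$. Let $Z'$ be the sum of the other terms.

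For $j>s$ we have $hx_j^2\le\phi_j^2/j=\Lambda_j$. Hence $w_{jl}=hx_jx'_l/2\le(\Lambda_j+\Lambda_l)/4$ for $j,l>s$. Apply (b) to the variables $x'_{\pi(j)}1\{\pi(j)>s\}$, and use $e^{\pm w}\le1\pm w+w^2e^w/2$ for $w\ge0$. This gives
$$
\log Ee^{\pm h(Z'-EZ')/2}\le\frac1{2n}\sum_{j,l>s}w_{jl}^2e^{w_{jl}}
\le\frac{h^2}{8n}\Big\{\sum_{j=1}^n(\Lambda_j/j)^{1/2}(en/j)^{1/4}\Big\}^2\le C_1h^2.
$$
The last step holds because $v^{-3/4}\{\log(e/v)\}^{1/2}$ is decreasing and integrable on $(0,1)$. By the Chernoff bound,
$$
\mathrm{pr}\{|Z-EZ|>(2C_1+4)h\}\le2e^{-h^2}
$$
for every $h>0$, which proves the lemma. ∎

Let $P_x$ denote the law of the $n\times d'$ matrix
$$
\mathcal Y=d'^{1/4}x_\pi u^T+\mathcal E.
$$
Here $d'\ge n/2$, the vector $x_\pi$ is a uniform permutation of $x$, the direction $u$ is uniform on the sphere, and $\mathcal E$ is standard normal. These three are independent, and $P_0$ is the law of pure noise.

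**Lemma 3.** *Consider deterministic vectors $x=x^{(n)}$ with $n\bar x^2\to0$.*

*(i) If $\Psi(x)\to0$, then $P_x-P_0\to0$ in total variation.*

*(ii) For each $\eta\in(0,1)$ there is an $\varepsilon>0$ with the following property. Fix any $L$, and write $x=x^h+x^t$, where $x^h$ retains the $L$ entries of largest magnitude, assumed nonzero. If*
$$
\sum_{j\le s}x_{(j)}^2\le2(1-\eta)(s\log n)^{1/2}\quad(s\le L),\qquad\Psi(x^t)\le\varepsilon,\qquad\|x\|^2=o(n^{1/2}),\tag{13}
$$
*then $P_x-P_0\to0$ in total variation.*

The proof of (ii) uses a truncated second moment, the method applied to submatrix detection by Butucea & Ingster (2013).

*Proof.* Let $\mathcal L_{\pi,u}$ be the likelihood ratio given $(\pi,u)$. Take an independent copy $(\pi',u')$, and put $Z=x_\pi^Tx_{\pi'}$ and $\rho=u^Tu'$. Then
$$
E_0(\mathcal L_{\pi,u}\mathcal L_{\pi',u'})=\exp(d'^{1/2}Z\rho),\qquad Ee^{h\rho}\le e^{h^2/(2d')}.\tag{14}
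$$
The second moment of the mixture likelihood ratio is therefore at most $Ee^{Z^2/2}$. In case (i) this tends to one by Lemma 2, which proves (i).

*The remainder of the overlap.* For (ii), write $Z=Z_h+Z_t$, where $Z_h=(x^h_\pi)^Tx^h_{\pi'}$. For large $n$, (13) gives $\Psi(x^h)\le3$. Applying Lemma 2 to the three inner products in $Z_t$,
$$
\|Z_t-EZ_t\|_{\psi_2}\le C\{2(3\varepsilon)^{1/2}+\varepsilon\}.
$$
Moreover $|EZ_t|\le n\bar x^2+L\|x^h\|^2/n\to0$. We can thus choose $\varepsilon$, depending only on $\eta$, so that for large $n$
$$
E\exp(20Z_t^2/\eta^2)\le2.\tag{15}
$$
Now $EZ\to0$, $\mathrm{var}(Z)\le\|x\|^4/(n-1)\to0$ and $\mathrm{pr}(Z_h\ne0)\to0$. Hence $Z_t\to0$ in probability, and (15) gives
$$
Ee^{Z_t^2/2}\to1.\tag{16}
$$

*Truncation.* For a nonempty subset $S$ of the support of $x^h_\pi$, let $\alpha_S=\|(x_\pi)_S\|$, and let $v_S=(x_\pi)_S/\alpha_S$ be extended by zeros. Put
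$$
Y_S=(\|\mathcal Y^Tv_S\|^2-d')/d'^{1/2}.
$$
Let $\mathcal A_\pi$ be the event that $Y_S\le\alpha_S^2+\eta(\log n)^{1/2}/4$ for all such $S$. Under the alternative given $(\pi,u)$, the variable $Y_S$ has mean $\alpha_S^2$ and bounded variance. Thus $\mathcal A_\pi$ has probability tending to one.

Set $\tilde{\mathcal L}=E_{\pi,u}(\mathcal L_{\pi,u}1_{\mathcal A_\pi})$. It is bounded above by the full likelihood ratio, and $E_0\tilde{\mathcal L}\to1$. It therefore suffices to prove $E_0\tilde{\mathcal L}^2\le1+o(1)$. By a change of measure,
$$
E_0\tilde{\mathcal L}^2\le E\{\exp(d'^{1/2}Z\rho)\,P_*(\mathcal A_\pi)\},\tag{17}
$$
where under $P_*$ the matrix $\mathcal Y$ has mean $d'^{1/4}(x_\pi u^T+x_{\pi'}u'^T)$ and standard normal noise.

Let $S$ now be the intersection of the supports of $x^h_\pi$ and $x^h_{\pi'}$. The contribution of $S=\emptyset$ to (17) is at most $1+o(1)$, by (14) and (16).

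*Nonempty intersections.* Suppose $|S|=s\ge1$. Put $\alpha=\alpha_S$ and $\beta=v_S^Tx_{\pi'}$. Then $Z_h=\alpha\beta$, and (13) gives
$$
\alpha^2,\ \beta^2\le2(1-\eta)(s\log n)^{1/2}.\tag{18}
$$
Under $P_*$, the variable $\|\mathcal Y^Tv_S\|^2$ is noncentral chi-squared with $d'$ degrees of freedom and noncentrality $d'^{1/2}(\alpha^2+\beta^2+2\alpha\beta\rho)$. Its Laplace transform gives, for $h\ge0$,
$$
\log E_*e^{-hY_S}\le h^2-\frac{h(\alpha^2+\beta^2+2\alpha\beta\rho)}{1+2h/d'^{1/2}}.
$$
Take $h=\beta^2/2$. Replacing the denominator by one costs $O\{(\log n)^{3/2}/d'^{1/2}\}=o(1)$, uniformly. The Chernoff bound yields
$$
P_*(\mathcal A_\pi)\le\exp\{-\beta^4/4+\eta\beta^2(\log n)^{1/2}/8-\alpha\beta^3\rho+o(1)\}.
$$

Insert this in (17) and average over $\rho$ using (14). For large $n$ we have $|Z-\alpha\beta^3/d'^{1/2}|\le|\alpha\beta|+|Z_t|$. The logarithm of the average is therefore at most
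$$
\tfrac12(|\alpha\beta|+|Z_t|)^2-\tfrac14\beta^4+\tfrac18\eta\beta^2(\log n)^{1/2}+o(1).
$$
We use the inequalities
$$
\tfrac12(|\alpha\beta|+|Z_t|)^2\le\big(\tfrac12+\tfrac{\eta}{16}\big)\alpha^2\beta^2+5Z_t^2/\eta,\qquad\tfrac12\alpha^2\beta^2-\tfrac14\beta^4\le\tfrac14\alpha^4.
$$
With (18), they bound the logarithm by
$$
\{(1-\eta)^2+\eta/4+\eta/4\}s\log n+5Z_t^2/\eta+o(1)\le(1-\eta/2)s\log n+5Z_t^2/\eta+o(1).
$$

Finally, $\mathrm{pr}(|S|=s)\le(L^2/n)^s$. By Hölder's inequality and (15), the contribution of $|S|=s$ to (17) is
$$
O\{n^{(1-\eta/2)s}(L^2/n)^{(1-\eta/4)s}\}=O(n^{-\eta s/4}).
$$
Summing over $1\le s\le L$ completes the proof. ∎

Since Lemma 3 holds for every sequence $x^{(n)}$, its conclusion is uniform over vectors satisfying its hypotheses with prescribed rates.

### S4. Proofs of the lower bounds

To delete component $i$, condition on the other directions and scores. The projection of the data onto those directions has the same law with and without component $i$. It is independent of the projection onto their orthogonal complement, which has dimension $d'\in[d-m,d]$. That projection has the form
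$$
\mathcal Y=d'^{1/4}xu^T+\mathcal E,\qquad x=\lambda_i^{1/2}d'^{-1/4}z_i,\tag{19}
$$
with $u$ uniform. Given the unordered entries of $z_i$, its law is $P_x$. If $\lambda_i=o\{(d/n)^{1/2}\}$, then
$$
n\bar x^2=o_p(1),\qquad\|x\|^2=o_p(n^{1/2}).\tag{20}
$$

*Proof of Proposition 1.* Let $Y$ be the $n\times(m-1)$ matrix of projections onto the other directions, and let $P$ project onto its column space. Condition on $Y$ and $x$. The eigenvalues of $YY^T+\mathcal Y\mathcal Y^T$ are unchanged when $\mathcal Y$ is multiplied on the left by an orthogonal matrix fixing $Y$. We may therefore replace $x$ by $Px+\|x-Px\|v$, with $v$ uniform on the unit sphere of the null space of $P$.

The overlap of two copies is $Z=\|Px\|^2+\|x-Px\|^2v^Tv'$. By (14), the second moment of the likelihood ratio is at most
$$
Ee^{Z^2/2}\le e^{\|Px\|^4}\{1-2\|x\|^4/(n-m+1)\}^{-1/2},
$$
whenever the expression in braces is positive. Here we applied the sub-Gaussian bound in (14) to $v^Tv'$. The right side tends to one in probability, by (20) and $E\|Px\|^2=(m-1)\lambda_i/d'^{1/2}\to0$. ∎

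Deleting the weak components in turn proves Theorem 1(iii).

**Lemma 4.** *Let $F_i$ have tail index $\nu_i\in(2,4)$, and let $\lambda_ia_i^2/\kappa\to c_i<\infty$. For every $\delta>0$ there are events $\mathcal G_i$, determined by the unordered entries of $z_i$, such that*
$$
\liminf_{n\to\infty}\mathrm{pr}(\mathcal G_i)\ge\mathrm{pr}(c_iM_i\le1)-2\delta.
$$
*Uniformly on $\mathcal G_i$ and over $d'\in[d-m,d]$, the vector in (19) satisfies $P_x-P_0\to0$ in total variation.*

*Proof.* Choose $\eta$ so that $\mathrm{pr}(c_iM_i<1-\eta)\ge\mathrm{pr}(c_iM_i\le1)-\delta$, and take $\varepsilon$ from Lemma 3. Fix $1/2<\gamma'<\gamma<2/\nu_i$.

Represent the ordered absolute scores as $Q(\upsilon_{(j)})$, where $Q$ is their upper quantile function. The function $Q(1/y)^2$ is regularly varying with exponent $2/\nu_i$. By (c) and (e), for large $n$ and with probability at least $1-\delta$,
$$
z_{i(j)}^2\le Q(\delta j/n)^2\le C_\delta a_i^2j^{-\gamma}\qquad(j=1,\ldots,n).
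$$
For indices outside the range of (e), the last inequality holds because $Q(\delta j/n)$ is bounded and $a_i^2n^{-\gamma}\to\infty$.

On this event, the $j$th largest squared entry of $x^t$ is at most $C(\log n)^{1/2}L^{\gamma'-\gamma}j^{-\gamma'}$. Since $\log n\le\Lambda_s(1+\log s)$,
$$
\Psi(x^t)\le C'L^{\gamma'-\gamma}\sup_{s\ge1}s^{1/2-\gamma'}(1+\log s)^{1/2}.
$$
This is at most $\varepsilon$ for a sufficiently large fixed $L$.

Next, $x_j^2=2\{1+o(1)\}(\log n)^{1/2}\lambda_iz_{ij}^2/\kappa$. By (d), the first condition in (13) holds with lower limiting probability at least $\mathrm{pr}(c_iM_i<1-\eta)$. The remaining hypotheses of Lemma 3 follow from (20), with sufficiently slow deterministic rates, and from the fact that the $L$ largest scores are nonzero with probability tending to one. Let $\mathcal G_i$ be the intersection of these events. ∎

*Proof of Theorem 1(ii).* Condition on the unordered scores of every weak component, and put $\mathcal I=\{i>k:\mathcal G_i\text{ fails}\}$. By (19) and Lemma 4, the weak components outside $\mathcal I$ can be deleted one at a time, at a total variation cost that is uniformly $o(1)$. Averaging over the unordered scores gives
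$$
\mathrm{pr}(\tilde m>k+|\mathcal I|)\le\sum_I\mathrm{pr}_I(\tilde m>k+|I|)+o(1)\to0.
$$
The events $\{i\in\mathcal I\}$ are independent, with upper limiting probabilities at most $\mathrm{pr}(c_iM_i>1)+2\delta$. Letting $\delta\to0$ proves the claim. ∎

*Proof of Corollary 1.* By Lemma 4, every test has error sum at least $\mathrm{pr}(\mathcal G_m)-o(1)$. Let $\delta\to0$. For the matching upper bound, reject when $\hat m_S>k$ and apply Theorem 1(i). ∎

*Proof of Theorem 2(ii).* For tail index in $(2,4)$, the assumption gives $c_i=0$, and Lemma 4 applies with arbitrary $\delta$.

If the fourth moment is finite, the Cauchy–Schwarz inequality gives $\Psi(z_i)\le(\sum_jz_{ij}^4)^{1/2}=O_p(n^{1/2})$. Since $r_i\ge n^{1/2}$, the vector in (19) satisfies (20) and $\Psi(x)=o_p(1)$. Apply Lemma 3(i). ∎

### S5. Proof of Theorem 2(i)

The following is a perturbation bound of the standard kind for pivoted Cholesky factorization; compare Higham (1990).

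**Lemma 5.** *Let $Y$ be $n\times m$, with $\|H^{(0)}-YY^T\|_{\max}\le\delta$. Run (4) with a positive threshold $t\ge4\cdot5^m\delta$. The procedure stops at some $k\le m$. There is then a subspace of $\mathbb R^m$ of dimension $m-k$ whose unit vectors $w$ satisfy $\|Yw\|_{\max}^2\le2t$.*

*Proof.* We show inductively that
$$
\|H^{(k)}-Y\Pi_kY^T\|_{\max}\le\delta_k=5^k\delta,
$$
where $\Pi_k$ is an orthogonal projection of rank $m-k$ and $\Pi_0=I$. Write $H=H^{(k)}$ and $A=Y\Pi_kY^T$, and suppose the procedure continues with pivot $p=H_{jj}>t\ge4\delta_k$.

Then $A_{jj}>0$, so $k<m$. Applying (4) to $A$ at index $j$ gives $Y\Pi_{k+1}Y^T$, where $\Pi_{k+1}$ removes one further direction. Because $A$ is positive semidefinite and $p$ is the largest diagonal entry of $H$,
$$
|A_{lj}|\le5p/4,\qquad|A_{lj}A_{l'j}|\le5pA_{jj}/4.
$$
It follows that
$$
\Big|\frac{H_{lj}H_{l'j}}p-\frac{A_{lj}A_{l'j}}{A_{jj}}\Big|\le\frac{2\delta_k(5p/4)+\delta_k^2}p+\frac{5\delta_k}4\le4\delta_k.
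$$
This completes the induction. At the stopping step, every diagonal entry of $A$ is at most $t+\delta_k\le2t$. The range of $\Pi_k$ is the required subspace. ∎

*The noise level.* By (7) and interlacing, $\ell_i(N)\le\ell_i(\mathcal X\mathcal X^T)-\mu\le\ell_{i-m}(N)$ for $i>m$. Hence (9) gives
$$
|d\hat\tau^2-\mu|\le\frac{|\mathrm{tr}\,N|+k_n\|N\|}{n-k_n}=O_p(d^{1/2}).
$$
In particular, $\hat\tau^2\to\tau^2$ in probability.

*No overestimation.* By (9), the two diagonal blocks of $D^TND$ have largest entry $O_p(d^{1/2})$. An entry of the off-diagonal block is $(n\log n)^{-1/4}\xi_j^T\Phi\Xi_1^Tv_i$, where $j>n_1$ and $\Xi_1$ has rows $\xi_1^T,\ldots,\xi_{n_1}^T$. The vectors $\Phi\Xi_1^Tv_i$ are independent of $\xi_j$, and
$$
\max_i\|\Phi\Xi_1^Tv_i\|^2\le\|\Phi\|(\mu+\|N\|)=O_p(d).
$$
A conditional sub-Gaussian bound and a union bound show that this block has largest entry $o_p(d^{1/2})$.

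Lemma 5 thus applies, with probability tending to one, with $Y=D^TW$ and $\delta=O_p(d^{1/2})$. In particular, $\mathrm{pr}(\hat m_P\le m)\to1$.

*No underestimation.* Suppose $\hat m_P<m_0$. By counting dimensions, the subspace in Lemma 5 contains a unit vector $w$ supported on the components that satisfy (6). Let $W_{(1)}$ contain the first $n_1$ rows of $W$. Then
$$
(v_i^TW_{(1)}w)^2\le2tn^{1/2}\quad(i\le n_1),\qquad(Ww)_j^2\le2t(\log n)^{1/2}\quad(j>n_1).\tag{21}
$$
The bounds below hold on this event, uniformly in $w$.

By (7), $\ell_{m+1}(\mathcal X_1\mathcal X_1^T)-\mu\le\|N\|$. The compression of $W_{(1)}W_{(1)}^T$ to the span of $v_{m+1},\ldots,v_{n_1}$ therefore has norm at most $2\|N\|$. Consequently
$$
\|W_{(1)}w\|^2\le2mtn^{1/2}+2\|N\|=O_p(tn^{1/2}).
$$
Also $\|\mathcal EU\|^2=O_p(n)=o_p(tn^{1/2})$, and the sample second-moment matrix of the first $n_1$ score vectors tends to $I_m$. Hence
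$$
\sum_{l=1}^m\lambda_lw_l^2=O_p(tn^{-1/2}).\tag{22}
$$
Choose $i$ with $w_i^2\ge1/m$. Then $\lambda_in^{1/2}=O_p(t)$.

Let $j$ maximize $|z_{ij}|$ over $j>n_1$. For each of the finitely many $i$, this index is independent of the noise and of the other components. Thus $\|U^T\epsilon_j\|$ and $\sum_{l\ne i}z_{lj}^2$ are $O_p(1)$. Moreover
$$
\lambda_i^{1/2}|w_iz_{ij}|\le|(Ww)_j|+\|U^T\epsilon_j\|+\Big(\sum_l\lambda_lw_l^2\Big)^{1/2}\Big(\sum_{l\ne i}z_{lj}^2\Big)^{1/2}.
$$
By (21) and (22), $\lambda_iz_{ij}^2=O_p\{t(\log n)^{1/2}\}$.

We have shown that, on $\{\hat m_P<m_0\}$, some component satisfying (6) has $\lambda_ir_i=O_p(t)$. By (6), this event has probability tending to zero. ∎

### S6. Proof of Theorem 3

Up to an increasing affine transformation, $R_j(0)$ equals $g_j+f_j$, where
$$
g_j=\frac{\|(I-u_1u_1^T)\epsilon_j\|^2-(d-1)}{\{2(d-1)\}^{1/2}},\qquad f_j=\frac{(\lambda_1^{1/2}z_{1j}+u_1^T\epsilon_j)^2}{\{2(d-1)\}^{1/2}}.
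$$
The sequences $(g_j)$ and $(f_j)$ are independent.

The moments of $g_j$ converge to standard normal moments, and $Eg_j^3=\{8/(d-1)\}^{1/2}=o(n^{-1/2})$. Lyapunov's theorem gives
$$
n^{-1/2}\sum_j(g_j-\bar g)^3=n^{-1/2}\sum_j(g_j^3-3g_j)+o_p(1)\longrightarrow N(0,6).
$$

By (d) with $p=4$, $\sum_jf_j^2=O_p(n^{1/3})$, so $\bar f=o_p(1)$. Removing the terms $u_1^T\epsilon_j$ changes $(\sum_jf_j^3)^{1/6}$ by $O_p(n^{1/6}d^{-1/4})=o_p(n^{1/12})$, by Minkowski's inequality. Thus (d) with $p=6$ gives
$$
n^{-1/2}\sum_j(f_j-\bar f)^3=n^{-1/2}\sum_jf_j^3+o_p(1)\longrightarrow c^3\sum_j\Gamma_j^{-6/\nu}.
$$

Computing second moments conditionally on $(f_j)$, and using $\sum_j(f_j-\bar f)=0$, we find
$$
\sum_j(g_j-\bar g)^2(f_j-\bar f)=O_p(n^{1/6}),\qquad\sum_j(g_j-\bar g)(f_j-\bar f)^2=O_p(n^{1/3}).
$$
Both cross terms are $o_p(n^{1/2})$. The sample variance of $g_j+f_j$ tends to one in probability, and the result follows from Slutsky's theorem. ∎

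## References

Baik, J., Ben Arous, G. & Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **33**, 1643–97.

Berthet, Q. & Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* **41**, 1780–815.

Bingham, N. H., Goldie, C. M. & Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Butucea, C. & Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19**, 2652–88.

Cai, T. T., Ma, Z. & Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Relat. Fields* **161**, 781–815.

Cen, Z., Yan, H. & Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

Choo, H., Han, Y. & Lee, J. O. (2026). Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. arXiv:2612.27413.

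Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond.* A **183**, 405–35.

Higham, N. J. (1990). Analysis of the Cholesky decomposition of a semi-definite matrix. In *Reliable Numerical Computation*, 161–85. Oxford University Press.

Hu, J., Xie, J., Zhang, Y. & Zhou, W. (2025). The spurious factor dilemma: robust inference in heavy-tailed elliptical factor models. arXiv:2506.05116.

Joag-Dev, K. & Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–95.

Johnstone, I. M. & Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Am. Statist. Assoc.* **104**, 682–93.

Jung, S., Lee, M. H. & Ahn, J. (2018). On the number of principal components in high dimensions. *Biometrika* **105**, 389–402. arXiv:1708.04981.

Kritchman, S. & Nadler, B. (2008). Determining the number of components in a factor model from limited noisy data. *Chemometr. Intell. Lab. Syst.* **94**, 19–32.

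LePage, R., Woodroofe, M. & Zinn, J. (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* **9**, 624–32.

Montanari, A., Reichman, D. & Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *Adv. Neural Inf. Process. Syst.* **28**.

Onatski, A., Moreira, M. J. & Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–31.

Passemier, D. & Yao, J. (2014). Estimation of the number of spikes, possibly equal, in the high-dimensional case. *J. Mult. Anal.* **127**, 173–83.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17**, 1617–42.

Perry, A., Wein, A. S., Bandeira, A. S. & Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**, 2416–51.

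Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Xu, M., Wang, J. & Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.
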